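\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1:}}
\newcommand{\fin}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Efficient Approximate Maximum Likelihood under False Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate maximum likelihood (AML), due to Czellar, Frazier and Renault (2020), matches between observed and simulated data the score computed under an equality constraint that makes the likelihood tractable. Its efficiency theorem requires the constraint to be true. We remove this requirement for models whose log-likelihood is uniformly analytic in the parameter. Derivatives of order at most $K+1$, all taken at the constraint, are combined into a pseudo-score that has the dimension of the parameter. At any fixed true value, however far from the constraint, the efficiency loss decreases geometrically in $K$, and we determine the best possible exponent. The Cram\'er--Rao bound is attained as soon as $K$ and the number of simulations diverge, at any speed. The simulator need not be smooth, and the only identification condition is that of maximum likelihood. We prove the analyticity condition for discrete choice models with Gaussian ARMA or spatial errors, without restricting the strength of the dependence. In these models the method gives an efficient estimator at a cost nearly linear in the sample size.
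\end{abstract}

\section{Introduction}

In many structural models the likelihood is out of reach only because of a few parameters. A Probit model with autocorrelated errors is the standard illustration: its likelihood is an integral whose dimension is the sample size, and it factorizes when the autocorrelation is set to zero. Czellar, Frazier and Renault (2020) (hereafter, CFR) turn this observation into an estimator, called approximate maximum likelihood (hereafter, AML). They evaluate the full score vector under the convenient constraint, and look for the structural parameter whose simulated data reproduce the observed value of that vector.

CFR show that AML is asymptotically normal (their Propositions 1 and 4). They also show that it reaches the Cram\'er--Rao bound when the score is evaluated at the true parameter (their Proposition 5). Since the point of evaluation satisfies the constraint, the latter result applies only if the constraint is true. Under a false constraint, which is the case the method is designed for, they analyze the loss in exponential models but give no general bound. The loss can be total: with ARMA(1,1) errors and a white noise constraint, two components of the constrained score are proportional, so the matching equations are too few to determine the parameter.

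The main contribution of this paper is to show that a false constraint need not cost any efficiency. We continue to evaluate the likelihood only under the constraint, and we continue to match as many statistics as there are parameters. What changes is the pseudo-score, which now combines the derivatives of order at most $K+1$ with known weights. The case $K=0$ is that of CFR. The argument has two parts.
\begin{itemize}
\item First, suppose that the log-likelihood is analytic in a complex neighborhood of the parameter space that does not shrink with the sample size. Suitable weights then carry the score from the constraint to the true value, even if the Taylor series diverges there. The efficiency loss is $O(r^{2K})$ for some $r<1$, and vanishes when $K\to\infty$. The infimum of the attainable values of $r$ is given by a conformal map, and in general no other use of the same derivatives improves on it.
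\item Second, this analyticity holds in the models that motivate AML. We prove it for discrete choice models with ARMA or spatial Gaussian errors, over any compact part of the stationary and invertible region. This amounts to showing that an integral of dimension $T$ has no complex zeros near the real parameter space, whatever the sample size $T$ and the data.
\end{itemize}

Other simulation-based methods reach the efficiency bound by fitting an increasingly rich auxiliary model, as in Gallant and Tauchen (1996), Nickl and P\"otscher (2010) and Kaji, Manresa and Pouliot (2023). No such model is fitted here. The closest quantitative result we know of is due to Balanov, Bendory and Edidin (2026), who bound the loss of a moment estimator as the true law \emph{approaches} a tractable one. In this paper the true value stays fixed. For the spatial Probit model, we know of no earlier estimator proved to be efficient at nearly linear cost.

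Section 2 presents the setup, the examples and the estimator, and compares it with earlier approaches. Section 3 contains the asymptotic theory; the main result is Proposition 2. Section 4 verifies the assumptions in the examples, and Section 5 concludes. The proofs are in Appendices A and B.

\section{Higher-Order Approximate Maximum Likelihood}

\subsection{Model Setup: Analytic Likelihoods}

We observe $y=(y_t)_{t\le T}$ and condition throughout on any exogenous variables. The sample has a positive density $l_T(y;\theta)$, $\theta\in\Theta\subset\mathbb R^p$, from which we can simulate. The true value is $\theta^0$. With $\nabla$ denoting the gradient in $\theta$, write
\[
L_T(\theta)=L_T(\theta;y)=\frac1T\log l_T(y;\theta),\qquad I_T(\theta)=T\Var_\theta\nabla L_T(\theta),\qquad I_T=I_T(\theta^0).
\]
The letters $c$ and $C$ denote positive constants that do not depend on $T$, and $\preceq$ is the usual order on symmetric matrices.

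\head{Assumption A1 (\textit{Constraint})} We have $\theta=(\zeta,\lambda)\in\Theta=\Theta^1\times\Theta^2$, with $\dim\lambda\ge1$. The set $\Theta$ is compact and convex, $0\in\Theta^2$, and $\theta^0=(\zeta^0,\lambda^0)$ is interior to $\Theta$.\medskip

The tractable sub-model is $\Theta_0=\Theta^1\times\{0\}$. We put $\beta^0=(\zeta^0,0)$. Nothing requires $\lambda^0$ to be small.

\head{Assumption A2 (\textit{Analyticity})} There is a bounded domain $U\subset\mathbb C^p$, containing $\Theta$ and independent of $T$, to which every $L_T(\cdot\,;y)$ extends holomorphically. For all $\theta\in\Theta$ and $z\in U$,
\[
E_\theta|L_T(z)|^3\le C,\qquad T\,E_\theta|L_T(z)-E_\theta L_T(z)|^2\le C.
\]

\head{Assumption A3 (\textit{Identification by the Likelihood})} For large $T$, $I_T\succeq c\,\Id$. For every $\rho>0$,
\[
\liminf_{T\to\infty}\ \inf_{\theta\in\Theta:\,|\theta-\theta^0|\ge\rho}E_{\theta^0}[L_T(\theta^0)-L_T(\theta)]>0.
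\]

Assumption A3 is the usual condition for maximum likelihood, and does not involve the pseudo-score. We do not assume stationarity or mixing, nor any regularity of the simulated paths as functions of $\theta$.

\subsection{Illustrative Examples}\label{sec:ex}

In each example, $y_t=1\{v_t>0\}$ for a latent Gaussian vector $v$. The regressors $x_t$ are uniformly bounded and form the rows of a matrix $\mathbf X$, and $\xi$ is a standard Gaussian white noise. Section 4 allows other observation rules, including the Logit.

\subsubsection{Example 1: \textit{Discrete Choice with ARMA Errors}}
Let $v_t=x_t'\zeta+u_t$, where $u$ is the stationary solution of $P_1(\mathrm L)u_t=P_2(\mathrm L)\xi_t$. Here $\mathrm L$ is the lag operator, and $P_1,P_2$ are polynomials of degree at most $q$, equal to one at the origin, with no roots in the closed unit disc. We parametrize each polynomial by partial autocorrelations (Barndorff-Nielsen and Schou, 1973). The coefficients are then polynomial functions of a vector $\lambda$ that ranges over a cube with sides $(-1,1)$, and $\lambda=0$ gives $P_1=P_2=1$. The set $\Theta^2$ is any compact box in this cube that contains the origin. The AR(1) case is the first example of CFR.

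\subsubsection{Example 2: \textit{Spatial Autoregressive Discrete Choice}}
The observations are the vertices of a connected graph whose balls of radius $n\ge1$ have at most $Cn^{C}$ elements, as on a lattice of any dimension. The weight matrix $W$ is supported on the edges, and its absolute row sums are at most one. The spatial error and spatial lag models are
\[
v=\mathbf X\zeta+(\Id-\lambda W)^{-1}\xi\qquad\text{and}\qquad v=(\Id-\lambda W)^{-1}(\mathbf X\zeta+\xi),
\]
with $\Theta^2=[-\bar\lambda,\bar\lambda]$ for any $\bar\lambda\in(0,1)$.

\subsubsection{Example 3: \textit{Discrete Choice on a Network}}
The graph is now any connected graph of bounded degree, with adjacency matrix $\mathbf A$ and diagonal degree matrix $\mathbf D$. The vector $v$ has mean $\mathbf X\zeta$ and the conditional autoregressive precision matrix $\mathbf D-\lambda\mathbf A$. The set $\Theta^2$ is as in Example 2.

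\subsection{Higher-Order Pseudo-Score Vector}

A \emph{scheme} consists of an order $K\ge0$, a number $r\in(0,1)$, and a holomorphic function $\psi$ on the unit disc, with real Taylor coefficients, such that $\psi(0)=0$ and $\psi(r)=1$. It may depend on $T$. Its \emph{accuracy} is
\[
\varepsilon=r^{K+1}/(1-r).
\]
Let $[w^k]$ extract the coefficient of $w^k$ in a power series. For $f$ holomorphic on $U$ and $\theta\in\Theta$, define
\begin{equation}\label{eq:C}
\cC f(\theta)=\sum_{k=0}^K r^k\,[w^k]f(\zeta,\psi(w)\lambda)
=\sum_{j=0}^K\frac{\varpi_j}{j!}\,\frac{\partial^j}{\partial s^j}f(\zeta,s\lambda)\Big|_{s=0},
\end{equation}
where $\varpi_j=\sum_{k=j}^K r^k[w^k]\psi(w)^j$. Thus $\cC f$ is a Taylor polynomial at the constraint, reweighted by known numbers. The \emph{pseudo-score of order $K$} is
\[
S_T(\theta;y)=\cC(\nabla L_T)(\theta;y).
\]
It has $p$ components, and involves only derivatives of $L_T$ of order at most $K+1$ at $(\zeta,0)\in\Theta_0$.

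We call the scheme \emph{admissible on} $\mathcal V\subset\Theta$ if a fixed compact set $U'\subset U$ contains $(\zeta,\psi(w)\lambda)$ for all $\theta\in\mathcal V$, all $|w|<1$ and all large $T$. Admissible schemes always exist, and can be chosen without knowing $U$.

\head{Result 1} Let $\psi_r(w)=\log(1-rw)/\log(1-r^2)$. Under Assumptions A1 and A2, there is $r_0<1$ such that all schemes $(K,r,\psi_r)$ with $r\ge r_0$ are admissible on $\Theta$, with a common $U'$. In particular, for any sequence $K\to\infty$, the choice
\begin{equation}\label{eq:univ}
r=1-K^{-1/2},\qquad\psi=\psi_r
\end{equation}
is admissible on $\Theta$, and $\varepsilon\le\sqrt K e^{-\sqrt K}\to0$.\fin

\subsection{Pseudo-Score Matching and Estimation}

Given a preliminary estimator $\tilde\theta_T$, we wish to match $S_T(\tilde\theta_T;y)$ with its average over simulated samples. In discrete choice models this average is a step function of the parameter used in the simulation. We therefore take one Newton step on the matching equation, with a finite-difference Jacobian.

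\head{Definition 1} Draw $H$ samples $\tilde y^{(1)},\dots,\tilde y^{(H)}$ at $\tilde\theta_T$. For each coordinate vector $e_j$, $j\le p$, draw one sample $\tilde y^{[j]}$ at $\tilde\theta_T+T^{-1/4}e_j$. These draws are independent given $(y,\tilde\theta_T)$. Put
\[
\bar S=\frac1H\sum_{h=1}^H S_T(\tilde\theta_T;\tilde y^{(h)}),\qquad
\hat Je_j=T^{1/4}\{S_T(\tilde\theta_T;\tilde y^{[j]})-\bar S\}.
\]
The \emph{AML estimator of order $K$} is
\[
\hat\theta_{T,H}=\tilde\theta_T+\hat J^{-1}\{S_T(\tilde\theta_T;y)-\bar S\}.
\]

Any $\sqrt T$-consistent $\tilde\theta_T$ may be used. The following one needs no further ingredient.

\head{Definition 2} Let $\theta_{(0)}$ maximize $\cC L_T$ over a grid of $O((\log T)^p)$ points of $\Theta$ that comes within $1/\log T$ of every point of $\Theta$. Let $A_T=-\cC(\nabla^2L_T)(\theta_{(0)})$, and let $\Pi$ be the projection on $\Theta$. With $\tilde y_{(j)}$ a new sample drawn at $\theta_{(j)}$, set
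\begin{equation}\label{eq:iter}
\theta_{(j+1)}=\Pi\Big[\theta_{(j)}+A_T^{-1}\big\{S_T(\theta_{(j)};y)-S_T(\theta_{(j)};\tilde y_{(j)})\big\}\Big].
\end{equation}
The preliminary estimator $\tilde\theta_T$ is the iterate of index $\lceil\log_2T\rceil$.\medskip

In both definitions, if a step is undefined we return the starting value.

\subsection{Comparison with Earlier Approaches}

\subsubsection{Matching the Constrained Score}
For $K=0$, $S_T(\tilde\theta_T;y)=\nabla L_T(\tilde\zeta_T,0)$. Definition 1 is then a one-step version of the estimator of CFR, with pseudo-true value $\beta^0$. CFR assume that this vector identifies $\theta^0$, and that its simulated version is differentiable in the simulation parameter. The second assumption fails for indicator outcomes. The first can fail as well. With ARMA(1,1) errors, the derivatives of $\Var(v)$ in the two components of $\lambda$ agree at $\lambda=0$, up to sign. So do the corresponding components of the score, and the Jacobian of the matching equation is singular for every $\theta^0$.

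We need neither assumption. In exchange, Assumption A2 asks more of the likelihood than CFR do. The recursion \eqref{eq:iter} is a form of the iterative bootstrap of Kuk (1995); see also Guerrier et al.\ (2018).

\subsubsection{Efficiency through a Rich Auxiliary Model}
Gallant and Tauchen (1996) and Gallant and Long (1997) obtain efficiency from a semi-nonparametric score generator of growing dimension. For independent observations, Nickl and P\"otscher (2010) use nonparametric density estimators, and Kaji et al.\ (2023) use a flexible discriminator. Jiang, Wang and Yang (2026) learn the score from simulations. These methods need no tractable sub-model, but they have to fit an approximation to an unknown function of the data. When a tractable sub-model exists, \eqref{eq:C} supplies that approximation explicitly. For spatial discrete choice, the usual inexpensive estimators use selected moments (Pinkse and Slade, 1998), partial likelihoods (Wang, Iglesias and Wooldridge, 2013) or an approximate likelihood (Martinetti and Geniaux, 2017).

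\subsubsection{Expansions around a Tractable Model}
The use of higher derivatives of the likelihood goes back to Bhattacharyya (1946). In i.i.d.\ Gaussian latent variable models, Balanov et al.\ (2026) show that the moments of order at most $n$ miss an amount of information $O(\mathrm{SNR}^{n+1})$ as the signal-to-noise ratio tends to zero. That is a statement near the tractable model, whereas ours hold at a fixed distance from it.

Continuing a power series by a conformal change of variable is classical. Its application to the logarithm of a high-dimensional sum or integral is the interpolation method of Barvinok (2016), from which we take the idea of \eqref{eq:C} and of the logarithmic map $\psi_r$. Computing the coefficients from connected subgraphs follows Patel and Regts (2017). That method takes $K$ of order $\log T$ in order to approximate the integral itself. Because matching removes the bias, efficient estimation turns out to need only $K\to\infty$.

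\section{Asymptotic Distribution of Higher-Order AML Estimators}

The constants $\varepsilon_0$ and $C$ in this section may depend on the model, on $\theta^0$, and on the sets $\mathcal V$ and $U'$ in the definition of admissibility. They do not otherwise depend on the scheme.

\subsection{Consistency}

Once the order exceeds a fixed threshold, identification by the likelihood is enough for consistency.

\head{Proposition 1} Let Assumptions A1--A3 hold, and let the scheme be admissible on $\Theta$. There is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$ for all large $T$, the estimator of Definition 2 satisfies $\sqrt T(\tilde\theta_T-\theta^0)=O_P(1)$.\fin

\subsection{Asymptotic Normality and Efficiency}

For bounded matrices $V_T$, we say that a random vector is \emph{asymptotically $\cN(0,V_T)$} if its characteristic function minus $\exp(-s'V_Ts/2)$ tends to zero for each $s$. Define
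\[
J_T=T\Cov_{\theta^0}\{S_T(\theta^0),\nabla L_T(\theta^0)\},\qquad V_T=T\Var_{\theta^0}S_T(\theta^0),\qquad\Omega_T=J_T^{-1}V_T(J_T')^{-1}.
\]
The next assumption is needed only for the limit law at a fixed order.

\head{Assumption B1 (\textit{Derivatives at the Constraint})} Let $D_T$ be any fixed finite real linear combination of partial derivatives of $L_T$, of order at least one, at $\beta^0$. Then (a) the gradient of $\theta\mapsto E_\theta D_T$ is Lipschitz, uniformly in $T$, and (b) under $\theta^0$, $\sqrt T(D_T-E_{\theta^0}D_T)$ is asymptotically $\cN(0,T\Var_{\theta^0}D_T)$.\medskip

In the main result $H$ is either fixed or tends to infinity, in which case $1/H$ is read as zero.

\head{Proposition 2} Let Assumptions A1--A3 hold, let the scheme be admissible on a neighborhood of $\theta^0$, and let $\sqrt T(\tilde\theta_T-\theta^0)=O_P(1)$.
\begin{enumerate}
\item[(i)] If $\varepsilon\to0$, at any speed, then
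\[
I_T^{1/2}\sqrt T(\hat\theta_{T,H}-\theta^0)\to_d\cN\big(0,(1+1/H)\,\Id\big).
\]
\item[(ii)] If the scheme is fixed, Assumption B1 holds and $J_T^{-1}$ is bounded for large $T$, then $\sqrt T(\hat\theta_{T,H}-\theta^0)$ is asymptotically $\cN(0,(1+1/H)\Omega_T)$.
\item[(iii)] There is $\varepsilon_0>0$ such that, for large $T$ and $\varepsilon\le\varepsilon_0$, we have $|J_T^{-1}|\le C$ and
\[
0\preceq\Omega_T-I_T^{-1}\preceq C\,\frac{r^{2(K+1)}}{(1-r)^2}\,\Id.
\]
\end{enumerate}
\fin

Combining Result 1 with Propositions 1 and 2(i), the scheme \eqref{eq:univ} attains the Cram\'er--Rao bound whenever $K\to\infty$ and $H\to\infty$. This holds under Assumptions A1--A3 alone, whatever the value of $\lambda^0$. The bias of the pseudo-score, which is $O(\varepsilon)$, is allowed to be much larger than $T^{-1/2}$. If the order is logarithmic in $T$, the bias becomes negligible and no simulation is needed.

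\head{Proposition 3} Let Assumptions A1--A3 hold, let $(r,\psi)$ be fixed and admissible on $\Theta$, and let $K=\lceil\log T/\log(1/r)\rceil$. Delete the simulated term from \eqref{eq:iter}. The resulting estimator differs from the maximum likelihood estimator by $O_P(1/T)$, and both are asymptotically efficient.\fin

It remains to ask how small $r$ can be, and whether the same derivatives could be put to better use. Let $\mathcal D\subset\mathbb C$ be a bounded simply connected domain that contains $[0,1]$ and is symmetric about the real axis. Let $\phi$ map $\mathcal D$ conformally onto the unit disc, with $\phi(0)=0$ and $\phi'(0)>0$. Put $r_{\mathcal D}=\phi(1)\in(0,1)$.

\head{Proposition 4}
(i) Let Assumptions A1--A3 hold, and suppose that $(\zeta^0,s\lambda^0)\in U$ for all $s\in\mathcal D$. For every $r\in(r_{\mathcal D},1)$, the map $\psi(w)=\phi^{-1}(r_{\mathcal D}w/r)$ gives $\Omega_T-I_T^{-1}=O(r^{2K})$ as $K\to\infty$, uniformly in large $T$.

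(ii) For every such $\mathcal D$, there is an i.i.d.\ model with scalar parameter $\theta=\lambda$, $\theta^0=1$ and $U=\mathcal D$, which satisfies Assumptions A1--A3 and B1 and has the following property. For each $K$, consider any regular, possibly randomized, estimator that uses the data only through the derivatives of order at most $K+1$ of the individual log-densities at $\lambda=0$. Its asymptotic variance exceeds the Cram\'er--Rao bound by at least $c\,(K+2)^{-2}r_{\mathcal D}^{2K}$.\fin

Thus $r_{\mathcal D}^2$ is the best geometric rate that can be guaranteed from the domain of analyticity.

\section{Examples}

\subsection{Discrete Choice with a Latent Gaussian Field}

We treat the examples of Section \ref{sec:ex} together. Let $\{1,\dots,T\}$ be the vertices of a connected graph with degrees at most a fixed $\Delta$, and let $d$ be the graph distance. For $\alpha\ge0$, put
\[
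\|A\|_\alpha=\max_i\sum_je^{\alpha d(i,j)}|A_{ij}|.
\]
This matrix norm is submultiplicative.

\head{Assumption C1 (\textit{Observation Rule})} The outcomes take values in a fixed finite set. Given $v$ they are independent, with $\Pr[y_i=\mathsf y\mid v]=g_{\mathsf y}(v_i)$. Each $g_{\mathsf y}$ is a known log-concave function that is not almost everywhere zero.

\head{Assumption C2 (\textit{Latent Field})} We have $v\sim\cN(\mu(\theta),Q(\theta)^{-1})$, and:
\begin{enumerate}
\item[(a)] $Q\succeq c\,\Id$ on $\Theta$. Both $\mu$ and $Q$ extend holomorphically to a fixed complex neighborhood of $\Theta$, on which $\max_i|\mu_i|\le C$ and $\|Q\|_\alpha\le C$ for a fixed $\alpha>0$.
\item[(b)] For all $i,j$ and $\zeta$, $Q_{ij}(\zeta,\lambda)=O(|\lambda|^{d(i,j)})$ as $\lambda\to0$.
\item[(c)] Either the balls of radius $n$ have $e^{o(n)}$ elements, uniformly in the center and in $T$, or $Q_{ii}-\sum_{j\ne i}|Q_{ij}|\ge c$ on $\Theta$ for all $i$.
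\end{enumerate}

Assumption C1 covers indicators of intervals, as well as the Logit and binomial Logit rules. Condition C2(b) implies that the observations are independent under the constraint.

When counting arithmetic operations at a point $\beta\in\Theta_0$, we take as given the Taylor coefficients of $\mu_i$ and $Q_{ij}$, and the univariate integrals $\int s^m g_{\mathsf y}(s)\exp\{-Q_{ii}(\beta)(s-\mu_i(\beta))^2/2\}\,ds$. For the Probit rule these integrals have closed forms.

\head{Proposition 5} Under Assumptions A1, C1 and C2, Assumptions A2 and B1 hold. Moreover, all derivatives of $L_T$ of order at most $n$ at a point of $\Theta_0$ can be computed in $Te^{O(n)}$ operations.\fin

The heart of the proof is that the likelihood has no complex zeros near $\Theta$. The principle that decay of correlations under all conditionings excludes zeros is due to Dobrushin and Shlosman (1987), for bounded spins on a lattice. Shao and Shi (2026), who also report independent work by Liu, Wang, Yin, Yoshida, Yu and Zhang, derive zero-freeness of discrete models from coupling independence. Like Chen et al.\ (2024), we obtain a contraction by conditioning around one site. For unbounded variables, Lo (2007) studies analyticity for smooth convex potentials, and Barvinok (2026) treats perturbations of product measures. Here the variables and the complex perturbation are unbounded, the integrand may be discontinuous, and the dependence need not be weak. Lemma 2 handles this by controlling the conditional integrals in mean square rather than pointwise.

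\subsection{Examples 1--3, Continued}

\head{Result 2} Examples 1--3 satisfy Assumptions C1 and C2. In Example 1, let $\varrho_k(\lambda)$ be the autocorrelations of $u$. Assumption A3 holds if $T^{-1}\mathbf X'\mathbf X\succeq c\,\Id$ and, for some fixed $m$,
\begin{equation}\label{eq:acf}
\sum_{k=1}^m|\varrho_k(\lambda)-\varrho_k(\lambda^0)|\ge c\,|\lambda-\lambda^0|\qquad\text{on }\Theta^2.
\end{equation}
Condition \eqref{eq:acf} holds for AR($q$) errors, and for ARMA(1,1) errors with no common root at $\lambda^0$.\fin

In all three examples, Propositions 1--3 therefore apply as soon as the likelihood identifies the parameter. Take the scheme \eqref{eq:univ} with $K=\lceil\log\log T\rceil$ and $H=\lceil\log T\rceil$. Definitions 1 and 2 then give an efficient estimator that uses $O(\log T)$ simulated samples and $T(\log T)^{O(1)}$ further operations. For the autoregressive Probit model of CFR, this holds for every autocorrelation in $(-1,1)$, provided the regressors are bounded and not asymptotically collinear.

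\section{Conclusion}

For a uniformly analytic likelihood, the derivatives at a false constraint carry asymptotically all the information about the structural parameter. They can be reduced to $p$ matching equations whose efficiency loss decays geometrically with the order, at the best possible exponential rate. The required analyticity holds in dynamic and spatial discrete choice models.

These results are asymptotic. Their constants may deteriorate near the boundary of the stationarity region, and we have not studied the choice of $K$ in finite samples. Nor do we claim Assumption A2 for the volatility, Tobit and stable examples of CFR. With unbounded outcomes, the zeros of the likelihood may come arbitrarily close to the real parameter space, and a different argument would then be needed.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
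\item Balanov, A., T. Bendory and D. Edidin (2026). The generalized method of moments is (almost) statistically efficient in low-SNR Gaussian latent-variable models. arXiv:2605.30095.
\item Barndorff-Nielsen, O. and G. Schou (1973). On the parametrization of autoregressive models by partial autocorrelations. \emph{J. Multivariate Anal.} 3.
\item Barvinok, A. (2016). \emph{Combinatorics and Complexity of Partition Functions}. Springer.
\item Barvinok, A. (2026). Computing Gaussian and exponential integrals in $\mathbb R^n$. arXiv:2606.23556.
\item Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8.
\item Brascamp, H. and E. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.
\item Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143.
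\item Chen, X., W. Feng, H. Guo, X. Zhang and Z. Zou (2024). Deterministic counting from coupling independence. arXiv preprint.
\item Combes, J. and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34.
\item Czellar, V., D. Frazier and E. Renault (2020). Approximate maximum likelihood for complex structural models. arXiv:2006.10245; later published in \emph{J. Econometrics}. We follow the numbering of the preprint.
\item Dobrushin, R. and S. Shlosman (1987). Completely analytical interactions: constructive description. \emph{J. Stat. Phys.} 46.
\item Gallant, A.R. and J. Long (1997). Estimating stochastic differential equations efficiently by minimum chi-squared. \emph{Biometrika} 84.
\item Gallant, A.R. and G. Tauchen (1996). Which moments to match? \emph{Econometric Theory} 12.
\item Guerrier, S., M. Karemera, S. Orso and M.-P. Victoria-Feser (2018). On the properties of simulation-based estimators in high dimensions. arXiv:1810.04443.
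\item Helffer, B. and J. Sj\"ostrand (1994). On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.} 74.
\item Jiang, H., Y. Wang and Y. Yang (2026). Likelihood-free inference via structured score matching. arXiv:2603.29054.
\item Kaji, T., E. Manresa and G. Pouliot (2023). An adversarial approach to structural estimation. \emph{Econometrica} 91.
\item Kuk, A. (1995). Asymptotically unbiased estimation in generalized linear models with random effects. \emph{J. Roy. Statist. Soc. B} 57.
\item Lo, A. (2007). On the exponential decay of the $n$-point correlation functions and the analyticity of the pressure. arXiv:0704.1332.
\item Martinetti, D. and G. Geniaux (2017). Approximate likelihood estimation of spatial probit models. \emph{Regional Science and Urban Economics} 64.
\item Nickl, R. and B. P\"otscher (2010). Efficient simulation-based minimum distance estimation and indirect inference. \emph{Math. Methods Statist.} 19.
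\item Patel, V. and G. Regts (2017). Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. \emph{SIAM J. Comput.} 46.
\item Pinkse, J. and M. Slade (1998). Contracting in space: an application of spatial statistics to discrete-choice models. \emph{J. Econometrics} 85.
\item Shao, S. and K. Shi (2026). Coupling independence implies zero-freeness. arXiv:2610.12456.
\item Sweeting, T. (1980). Uniform asymptotic normality of the maximum likelihood estimator. \emph{Ann. Statist.} 8.
\item van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Wang, H., E. Iglesias and J. Wooldridge (2013). Partial maximum likelihood estimation of spatial probit models. \emph{J. Econometrics} 172.
\end{list}}

\appendix
\section{Proofs of Main Results}

\subsection{Proof of Result 1}
Let $\ell=-\log(1-r^2)$. For $|w|<1$, we have $1-r<|1-rw|<1+r$ and $|\arg(1-rw)|<\pi/2$. Since $-\log(1-r)=\ell+\log(1+r)$,
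\[
-\frac{\log2}{\ell}<\operatorname{Re}\psi_r(w)<1+\frac{\log2}{\ell},\qquad|\operatorname{Im}\psi_r(w)|<\frac{\pi}{2\ell}.
\]
Hence $\psi_r(w)$ is within $2/\ell$ of $[0,1]$. By Assumption A1, $(\zeta,s\lambda)\in\Theta$ for $s\in[0,1]$, so $(\zeta,\psi_r(w)\lambda)$ is within $C/\ell$ of $\Theta$. As $r\to1$, $\ell\to\infty$, which proves admissibility. The bound on $\varepsilon$ follows from $1-s\le e^{-s}$.\fin

\subsection{Preliminary Bounds}
Let the scheme be admissible on $\mathcal V$, which is $\Theta$ or a ball around $\theta^0$. Enlarge $U'$ so that it contains $\Theta$. We may assume $\varepsilon\le1$, except in Proposition 2(ii), where the scheme is fixed and the constants may depend on it.

Let $\|f\|_*$ be the largest supremum on $U'$ of $|f|$ and of the moduli of its partial derivatives of order at most three. Cauchy's formula gives $\|f\|_*\le C\int_U|f|$ for holomorphic $f$, and likewise on any other compact subset of $U$. By Assumption A2 and Fubini's theorem, $E_\theta L_T(\cdot)$ is therefore holomorphic and may be differentiated under the expectation. With $\Xi_\theta=\|L_T-E_\theta L_T\|_*$, H\"older's inequality gives, uniformly in $\theta$,
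\begin{equation}\label{eq:mom}
E_\theta\|L_T\|_*^3\le C,\qquad E_\theta\Xi_\theta^2\le C/T.
\end{equation}

For $\theta\in\mathcal V$, the function $w\mapsto f(\zeta,\psi(w)\lambda)$ is bounded on the unit disc by $\sup_{U'}|f|$, and so is each of its Taylor coefficients. Its value at $r$ is $f(\theta)$. The same reasoning applies to its derivative in $\theta$, because $\psi$ is bounded: $U'$ is bounded and $\mathcal V$ contains a point with $\lambda\ne0$. Summing the geometric tail gives, on $\mathcal V$,
\begin{equation}\label{eq:cont}
|\cC f-f|\le\varepsilon\sup_{U'}|f|,\qquad|\nabla(\cC f)-\nabla f|\le C\varepsilon\sup_{U'}|\nabla f|.
\end{equation}

Next let $f(y)$ be a statistic with $\sup_\theta E_\theta|f|^3<\infty$, and fix $T$. By Fubini's theorem, the increment of $E_\theta f$ along a segment is the line integral of $T\int f\,\nabla L_T(\theta)\,l_T(\theta)$. This integral is continuous in $\theta$ by Vitali's theorem. Indeed $E_\theta|f\nabla L_T(\theta)|^{3/2}$ is bounded, and $\theta\mapsto l_T(\theta)$ is continuous in $L^1$ by Scheff\'e's lemma. Taking $f=1$ shows that the score has mean zero. So, in the interior of $\Theta$,
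\begin{equation}\label{eq:diff}
\nabla E_\theta f=T\Cov_\theta\{\nabla L_T(\theta),f\}.
\end{equation}
By \eqref{eq:mom} and \eqref{eq:diff}, the map $(\theta,\vartheta)\mapsto E_\theta\nabla^2L_T(\vartheta)$ is Lipschitz, uniformly in $T$. Differentiating $E_\theta\nabla L_T(\theta)=0$ gives $I_T(\theta)=-E_\theta\nabla^2L_T(\theta)$. Hence $I_T(\cdot)$ is uniformly bounded and Lipschitz.

Finally, for $\vartheta\in\mathcal V$ define
\[
m(\theta,\vartheta)=E_\theta S_T(\vartheta),\qquad J(\theta,\vartheta)=\frac{\partial m(\theta,\vartheta)}{\partial\theta'},\qquad\nu_\theta(\vartheta)=\sqrt T\{S_T(\vartheta)-m(\theta,\vartheta)\}.
\]
Applying \eqref{eq:cont} to the gradient of $L_T-E_\theta L_T$ yields
\begin{gather}
|\nu_\theta(\vartheta)|\le C\sqrt T\,\Xi_\theta,\qquad|\nu_\theta(\vartheta)-\nu_\theta(\theta^0)|\le C\sqrt T\,\Xi_\theta|\vartheta-\theta^0|,\label{eq:nu}\\
|\nu_\theta(\vartheta)-\sqrt T\nabla L_T(\theta)|\le C\sqrt T\,\Xi_\theta(\varepsilon+|\vartheta-\theta|).\label{eq:nuZ}
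\end{gather}
By \eqref{eq:diff}, $J(\theta,\vartheta)=\Cov_\theta\{\nu_\theta(\vartheta),\sqrt T\nabla L_T(\theta)\}$. In particular $J(\theta^0,\theta^0)=J_T$. From \eqref{eq:mom}, \eqref{eq:nuZ} and the Lipschitz property of $I_T(\cdot)$,
\begin{equation}\label{eq:J}
|J(\theta,\vartheta)-I_T|\le C(\varepsilon+|\theta-\theta^0|+|\vartheta-\theta^0|).
\end{equation}

\subsection{Proof of Proposition 1}
Fix a small $\rho>0$ such that the ball of radius $3\rho$ around $\theta^0$ is interior to $\Theta$. By \eqref{eq:mom} and \eqref{eq:cont},
\[
\sup_\Theta|\cC L_T-E_{\theta^0}L_T|\le C\varepsilon+O_P(T^{-1/2}),
\]
and $E_{\theta^0}L_T$ is uniformly Lipschitz. By Assumption A3, we can choose $\varepsilon_0\le\rho$ so that $|\theta_{(0)}-\theta^0|\le\rho$ with probability tending to one. The same bounds give $|A_T-I_T|\le C\rho$ with probability tending to one.

Put $d_j=|\theta_{(j)}-\theta^0|$ and $\Xi_j=\Xi_{\theta^0}(y)+\Xi_{\theta_{(j)}}(\tilde y_{(j)})$. Conditioning on the past shows that $E\Xi_j^2\le C/T$. If $d_j\le\rho$, then by \eqref{eq:nu} the term in braces in \eqref{eq:iter} is within $C\Xi_j$ of
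\[
m(\theta^0,\theta_{(j)})-m(\theta_{(j)},\theta_{(j)})=-\bar J_j(\theta_{(j)}-\theta^0).
\]
Here $\bar J_j$ is an average of $J(\cdot,\theta_{(j)})$ along a segment, so $|\bar J_j-I_T|\le C\rho$ by \eqref{eq:J}. For $\rho$ small enough, $|A_T^{-1}|\le C$ and $|\Id-A_T^{-1}\bar J_j|\le1/2$ in operator norm. The projection does not increase the distance to $\theta^0$. Hence
\[
d_{j+1}\le d_j/2+C\Xi_j.
\]
Let $n=\lceil\log_2T\rceil$. With probability $1-O(n/T)$, $C\Xi_j\le\rho/2$ for all $j<n$. Then $d_j\le\rho$ for all $j\le n$ by induction, and
\[
d_n\le\rho/T+C\sum_{j<n}2^{j+1-n}\Xi_j=O_P(T^{-1/2}).
\]
\fin

\subsection{Proof of Proposition 2}
Write $Z_T=\sqrt T\nabla L_T(\theta^0)$ and $\nu_T=\nu_{\theta^0}(\theta^0)$. By \eqref{eq:mom} and \eqref{eq:nuZ},
\begin{equation}\label{eq:L2}
E_{\theta^0}|\nu_T-Z_T|^2\le C\varepsilon^2.
\end{equation}

\emph{Part (iii).} By \eqref{eq:J}, $|J_T-I_T|\le C\varepsilon$, so $J_T^{-1}$ is bounded for small $\varepsilon$. Let $R_T=\nu_T-J_TI_T^{-1}Z_T$ be the residual in the regression of $\nu_T$ on $Z_T$. Then $V_T=J_TI_T^{-1}J_T'+\Var R_T$, and so
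\[
\Omega_T-I_T^{-1}=J_T^{-1}\Var(R_T)(J_T')^{-1}.
\]
Since $R_T$ is also the residual of $\nu_T-Z_T$, \eqref{eq:L2} gives $\Var R_T\preceq C\varepsilon^2\Id$.

\emph{Parts (i) and (ii).} It suffices to argue along subsequences on which $I_T$, $J_T$ and $V_T$ converge, to $I$, $J$ and $V$ say. In case (i), $J=V=I$ by \eqref{eq:L2}. In both cases, for any $\rho_T\to0$,
\begin{equation}\label{eq:equi}
\sup\{|J(\theta,\vartheta)-J|:\ |\theta-\theta^0|\le\rho_T,\ |\vartheta-\theta^0|\le\rho_T\}\to0.
\end{equation}
In case (i) this is \eqref{eq:J}. In case (ii), \eqref{eq:nu} gives $|J(\theta,\vartheta)-J(\theta,\theta^0)|\le C|\vartheta-\theta^0|$, and Assumption B1(a) controls $J(\theta,\theta^0)-J_T$.

\emph{Step 1: the score is asymptotically normal.} We use the device of Sweeting (1980). Let $\tau_T\to\tau$, $\theta_T=\theta^0+\tau_T/\sqrt T$ and $\Lambda_T=T\{L_T(\theta_T)-L_T(\theta^0)\}$. By \eqref{eq:mom}, an expansion at $\theta^0$ gives
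\[
\Lambda_T=\tau'Z_T-\tau'I\tau/2+o_P(1)\qquad\text{under }\theta^0.
\]
An expansion at $\theta_T$ shows that $\Lambda_T$ is also tight under $\theta_T$. Since $P_{\theta_T}(A)\le e^MP_{\theta^0}(A)+P_{\theta_T}(\Lambda_T>M)$ for every event $A$ and every $M$, $P_{\theta_T}$ is contiguous to $P_{\theta^0}$. By Le Cam's first lemma (van der Vaart, 1998, Lemma 6.4), every weak limit $Z$ of the tight sequence $Z_T$ satisfies $E\exp(\tau'Z-\tau'I\tau/2)=1$ for all $\tau$. Thus $Z_T\to_d\cN(0,I)$, and the model is locally asymptotically normal.

\emph{Step 2: joint normality.} Under $\theta^0$, $(\nu_T,Z_T)$ converges to a centered normal vector with variances $V$, $I$ and covariance $J$. In case (i) this follows from Step 1 and \eqref{eq:L2}. In case (ii), let $\nu_T^{*}$ be the analogue of $\nu_T$ with the same $(r,\psi)$ and a larger fixed order $K^{*}$. By Assumption B1(b), $(\nu_T,\nu_T^{*})$ is asymptotically normal with its own covariance matrix. By \eqref{eq:L2}, $\nu_T^{*}-Z_T\to0$ in $L^2$ as $K^{*}\to\infty$, uniformly in $T$. The claim follows.

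\emph{Step 3: the simulated samples.} By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), $\nu_T\to_d\cN(J\tau,V)$ under $\theta_T$. By \eqref{eq:equi}, $\sqrt T\{m(\theta_T,\theta^0)-m(\theta^0,\theta^0)\}\to J\tau$. Together with \eqref{eq:nu}, this gives $\nu_{\theta_T}(\theta_T)\to_d\cN(0,V)$ under $\theta_T$. The sequence $\tau_T$ was arbitrary, so the convergence is uniform over bounded sets of local parameters.

Let $\bar\nu=\sqrt T\{\bar S-m(\tilde\theta_T,\tilde\theta_T)\}$. Since $\tilde\theta_T$ is $\sqrt T$-consistent, for fixed $H$ the conditional law of $\bar\nu$ given $(y,\tilde\theta_T)$ converges in probability to $\cN(0,V/H)$. If $H\to\infty$, then $\bar\nu=o_P(1)$, because its conditional second moment is at most $C/H$ when $\tilde\theta_T\in\mathcal V$.

\emph{Step 4: linearization.} By \eqref{eq:mom}, \eqref{eq:nu} and \eqref{eq:equi},
\begin{align*}
\hat Je_j&=T^{1/4}\{m(\tilde\theta_T+T^{-1/4}e_j,\tilde\theta_T)-m(\tilde\theta_T,\tilde\theta_T)\}+O_P(T^{-1/4})=Je_j+o_P(1),\\
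\sqrt T\{S_T(\tilde\theta_T;y)-\bar S\}&=\nu_{\theta^0}(\tilde\theta_T)-\bar\nu-\sqrt T\{m(\tilde\theta_T,\tilde\theta_T)-m(\theta^0,\tilde\theta_T)\}\\
&=\nu_T-\bar\nu-J\sqrt T(\tilde\theta_T-\theta^0)+o_P(1).
\end{align*}
Therefore $\sqrt T(\hat\theta_{T,H}-\theta^0)=J^{-1}(\nu_T-\bar\nu)+o_P(1)$. By Steps 2 and 3, the limit is centered normal with variance $(1+1/H)J^{-1}V(J')^{-1}$.\fin

\subsection{Proof of Proposition 3}
Here $\varepsilon=O(1/T)$. Let $\theta^{\mathrm{ML}}$ maximize $L_T$. It is consistent by \eqref{eq:mom} and Assumption A3, so it solves $\nabla L_T=0$ with probability tending to one. Expanding this equation gives $\sqrt T(\theta^{\mathrm{ML}}-\theta^0)=I_T^{-1}Z_T+o_P(1)$. Efficiency follows from Step 1 above.

Take $\rho$ small, as in the proof of Proposition 1. With probability tending to one, the following hold together: $\theta_{(0)}$ and $\theta^{\mathrm{ML}}$ are within $\rho$ of $\theta^0$, $|A_T-I_T|\le C\rho$, $\|L_T\|_*\le C$, and $|\nabla^2L_T+I_T|\le C\rho$ on the ball of radius $3\rho$ around $\theta^0$. On this event, $|S_T-\nabla L_T|\le C\varepsilon$ by \eqref{eq:cont}. Expanding $\nabla L_T$ around $\theta^{\mathrm{ML}}$, we find that whenever $|\theta_{(j)}-\theta^{\mathrm{ML}}|\le2\rho$,
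\[
|\theta_{(j+1)}-\theta^{\mathrm{ML}}|\le|\theta_{(j)}-\theta^{\mathrm{ML}}|/2+C\varepsilon.
\]
For large $T$ this holds for every $j$, by induction. After $\lceil\log_2T\rceil$ steps the distance is $O(1/T)$.\fin

\subsection{Proof of Proposition 4}
By symmetry of $\mathcal D$ and uniqueness of the Riemann map, $\phi$ commutes with complex conjugation. Thus $\phi^{-1}$ has real coefficients, and $\phi$ is real and increasing on any real interval in $\mathcal D$ that contains the origin.

(i) We have $\psi(0)=0$ and $\psi(r)=1$, and the range of $\psi$ is relatively compact in $\mathcal D$. The scheme is therefore admissible on a small ball around $\theta^0$, and Proposition 2(iii) applies.

(ii) Let $\Theta=[0,1+\kappa]\subset\mathcal D$ with $\kappa>0$, and put $q_k(\lambda)=\phi(\lambda)^k/(2k^2)$. One observation is a sequence $(y_{tk})_{k\ge1}$ of independent signs with means $q_k(\lambda)$. Its log-density relative to fair signs is $\sum_k\log\{1+y_{tk}q_k(\lambda)\}$. This is holomorphic on $\mathcal D$ and bounded there by $\sum_kk^{-2}$. Since the observations are i.i.d., Assumption A2 holds, and so does B1(b). Assumption B1(a) holds because the density is bounded and holomorphic. The first sign alone gives Assumption A3.

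The Fisher information at $\lambda=1$ is
\[
I=\sum_{k\ge1}i_k,\qquad i_k=\frac{q_k'(1)^2}{1-q_k(1)^2}\ge\frac{\phi'(1)^2\,r_{\mathcal D}^{2k-2}}{4k^2}.
\]
As $q_k$ vanishes to order $k$ at zero, the derivatives of order at most $K+1$ depend only on the first $K+1$ signs. These signs form a regular model with information $I^{(K)}=\sum_{k\le K+1}i_k$. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), a regular estimator in that model has asymptotic variance at least $1/I^{(K)}$. Adjoining independent randomization does not change the information. Finally, $1/I^{(K)}-1/I\ge i_{K+2}/I^2$.\fin

\section{Details for the Examples in Section 4}

Let $\chi=(\chi_1,\dots,\chi_T)$, where each $\chi_i$ is one of the functions $g_{\mathsf y}$ or the constant $1$. Put
\[
\cZ_\chi(\theta)=\int_{\mathbb R^T}\exp\Big\{-\frac12(v-\mu(\theta))'Q(\theta)(v-\mu(\theta))\Big\}\prod_i\chi_i(v_i)\,dv.
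\]
For $\theta\in\Theta$, let $\pi$ be the probability law with density proportional to the integrand. It is the law of $v$ given the outcomes at the sites where $\chi_i\ne1$.

For $0<\sigma\le1$, define $\pi^\sigma$ by replacing each $\chi_i$ with $\chi_i*\varphi_\sigma$, where $\varphi_\sigma$ is the $\cN(0,\sigma^2)$ density. Convolution preserves log-concavity, and $(\log\chi_i*\varphi_\sigma)''\ge-\sigma^{-2}$ by direct differentiation. So $-\log\pi^\sigma$ is smooth, with Hessian $Q+D(v)$, where $D(v)$ is diagonal with entries in $[0,\sigma^{-2}]$. All constants below are uniform in $T,\theta,\chi$ and $\sigma$. We write $v_X=(v_i)_{i\in X}$ and $\partial_j=\partial/\partial v_j$.

\subsection{A Conditional Covariance Bound}

\head{Lemma 1} There are constants $a\in(0,\alpha]$ and $C_0$, and for each $(T,\theta)$ a matrix $\Gamma$ with nonnegative entries and $\|\Gamma\|_a\le C_0$, with the following property. Under $\pi^\sigma$, for every set $X$, every $k\notin X$, and every complex $C^1$ function $G$ that is square integrable together with its gradient,
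\begin{equation}\label{eq:cov}
|\Cov(v_k,G\mid v_X)|\le\sum_{j\notin X}\Gamma_{kj}\,E\big[\,|\partial_jG|\;\big|\;v_X\big].
\end{equation}
Moreover, $E|v_k|\le C_0$ under $\pi^\sigma$ and under $\pi$.\medskip

\noindent\emph{Proof.} We use the covariance representation of Helffer and Sj\"ostrand (1994), in semigroup form. Fix $v_X$. On the remaining coordinates, run the diffusion with drift $\nabla_v\log\pi^\sigma$ and diffusion coefficient $\sqrt2$. Its drift is globally Lipschitz, and it is reversible and ergodic for the conditional law. If $P_t$ is its semigroup, integration by parts gives
\[
\Cov(v_k,G\mid v_X)=\int_0^\infty\sum_{j\notin X}E[\partial_j(P_tv_k)\,\partial_jG\mid v_X]\,dt.
\]
Here $\partial_j(P_tv_k)$ is the expectation of $M_{kj}(t)$, where $M$ is the Jacobian of the flow. This Jacobian solves $\dot M=-(Q+D_t)M$, $M(0)=\Id$, with all matrices restricted to the complement of $X$ and with $D_t$ diagonal and nonnegative. It suffices to bound $|M_{kj}(t)|$ by a deterministic function of $t$, and to let $\Gamma_{kj}$ be its integral.

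Let $c$ be the constant in Assumption C2. For $2a\le\alpha$, convexity gives $e^{2ad}-1\le(2a/\alpha)e^{\alpha d}$. We can thus fix $a>0$ such that
\begin{equation}\label{eq:weight}
\sum_l(e^{2ad(i,l)}-1)|Q_{il}|\le c/2\qquad\text{for all }i.
\end{equation}

Suppose first that the balls grow subexponentially. Following Combes and Thomas (1973), fix $j$ and let $\mathsf E$ be the diagonal matrix with entries $e^{2ad(i,j)}$. By \eqref{eq:weight} and the symmetry of $Q$, the absolute row and column sums of $\mathsf EQ\mathsf E^{-1}-Q$ are at most $c/2$. So is its operator norm. As $\mathsf E$ commutes with $D_t$, the vector $x(t)=\mathsf EM(t)e_j$ satisfies $\frac{d}{dt}|x|^2\le-c|x|^2$, with $|x(0)|=1$. Hence
\begin{equation}\label{eq:CT}
|M_{kj}(t)|\le e^{-ct/2}e^{-2ad(k,j)}.
\end{equation}
Take $\Gamma_{kj}=(2/c)e^{-2ad(k,j)}$. Subexponential growth makes $\|\Gamma\|_a$ bounded.

Suppose next that $Q$ is diagonally dominant. Let $Q^{\mathrm d}$ be its diagonal part, and let $Q^{\mathrm o}$ have entries $|Q_{ij}|$ off the diagonal and zero on it. Iterate the variation of constants formula around the diagonal matrix $Q^{\mathrm d}+D_t$. Discarding $D_t$, taking absolute values and restoring the indices in $X$ can only increase the resulting sum. Thus $|M_{kj}(t)|\le[e^{-t(Q^{\mathrm d}-Q^{\mathrm o})}]_{kj}$, and we take
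\[
\Gamma=\sum_{n\ge0}\{(Q^{\mathrm d})^{-1}Q^{\mathrm o}\}^n(Q^{\mathrm d})^{-1}.
\]
By \eqref{eq:weight}, $\|(Q^{\mathrm d})^{-1}Q^{\mathrm o}\|_a\le1-c/(2\max_iQ_{ii})$. So $\|\Gamma\|_a$ is again bounded, and \eqref{eq:cov} is proved.

For the means, replace $Q$ by $Q^{\mathrm d}+s(Q-Q^{\mathrm d})$, $0\le s\le1$, and write $E_s$ for the corresponding expectation. The bound \eqref{eq:cov} holds for every $s$ with the same $\Gamma$. In particular $\Var_s(v_k)\le\Gamma_{kk}$. Therefore
\[
\Big|\frac{d}{ds}E_sv_k\Big|=\frac12\big|\Cov_s\{v_k,(v-\mu)'(Q-Q^{\mathrm d})(v-\mu)\}\big|\le C\big(1+\max_l|E_sv_l|\big).
\]
At $s=0$ the coordinates are independent, and $E_0|v_k|$ is at most a constant divided by the integral of $\chi_k$ under $\cN(\mu_k,Q_{kk}^{-1}+\sigma^2)$. That integral is bounded below, by continuity and compactness. Gronwall's inequality bounds $\max_k|E_1v_k|$, and hence $E_1|v_k|$. Since $\chi_i*\varphi_\sigma\to\chi_i$ boundedly and almost everywhere, the bound passes to $\pi$ as $\sigma\to0$.\fin

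\subsection{Absence of Complex Zeros}

\head{Lemma 2} For every sufficiently small $\delta>0$, there is $\eta>0$ with the following property. Let $F(v)=\exp(v'Bv/2+b'v)$, where $B$ is a complex symmetric matrix with $\|B\|_0\le\eta$ and $b$ is a complex vector with $\max_i|b_i|\le\eta$. Then $E_\pi F\ne0$. Moreover, for every site $k$ and every measurable $f:\mathbb R\to[0,1]$,
\[
\left|\frac{E_\pi[f(v_k)F]}{E_\pi F}-E_\pi f(v_k)\right|\le C\delta,
\]
where $C$ does not depend on $\delta$.\medskip

\noindent\emph{Proof.} Increase $C_0$ so that $C_0\ge\max(1,1/c,\|Q\|_a)$. Fix an integer $R$ with $C_0^2e^{-aR}\le1/4$, and let $n_0$ bound the size of the balls of radius $R$. Choose $\delta$ and $\eta$ so that
\[
2C_0\delta\le1,\qquad\kappa:=4C_0^3\delta^2\le\frac1{2n_0},\qquad\eta=\frac{\delta}{24C_0^2}.
\]
We work first under $\pi^\sigma$, and $\|\cdot\|$ denotes the norm of $L^2(\pi^\sigma)$. Since $8\eta<c$, the product of $F$ with any polynomial is in $L^8(\pi^\sigma)$. This justifies the differentiations and the uses of \eqref{eq:cov} below. Put
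\[
F_X=E[F\mid v_X],\qquad N_{X,l}=\Cov(v_l,F\mid v_X),
\]
so that $N_{X,l}=0$ for $l\in X$. We prove, by downward induction on the set $X$, the statement
\[
(\mathrm H_X):\qquad\|N_{X,l}\|\le\delta\|F_X\|\quad\text{for all }l.
\]

\emph{Step 1: multiplication by $v_l$.} Let $\gamma_X=\max_j\|\partial_jF_X\|$, $\bar v_l=v_l-Ev_l$ and $x=\|\bar v_lF_X\|$. Applying \eqref{eq:cov} without conditioning,
\[
x^2=\Cov(v_l,\bar v_l|F_X|^2)\le C_0\|F_X\|^2+2C_0\,x\,\gamma_X.
\]
Hence $x\le C_0^{1/2}\|F_X\|+2C_0\gamma_X$. Since $|Ev_l|\le C_0$,
\begin{equation}\label{eq:mult}
\|v_lF_X\|\le2C_0(\|F_X\|+\gamma_X).
\end{equation}

\emph{Step 2: $(\mathrm H_X)$ bounds the gradient of $F_X$.} For $j\in X$, differentiating the conditional expectation gives
\[
\partial_jF_X=b_jF_X+\sum_lB_{jl}\big\{E[v_l\mid v_X]F_X+N_{X,l}\big\}-\sum_{l\notin X}Q_{jl}N_{X,l}.
\]
By Jensen's inequality, $\|E[v_l\mid v_X]F_X\|\le\|v_lF_X\|$. If $(\mathrm H_X)$ holds, \eqref{eq:mult} yields
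\[
\|\partial_jF_X\|\le4C_0\eta\|F_X\|+2C_0\eta\gamma_X+\delta\|F_X\|\sum_{l\notin X}|Q_{jl}|.
\]
We have $4C_0\eta\le\delta/6$ and $2C_0\eta\le1/24$. Maximizing over $j$ gives $\gamma_X\le2C_0\delta\|F_X\|\le\|F_X\|$. Substituting back,
\begin{equation}\label{eq:grad}
\|\partial_jF_X\|\le\Big(6C_0\eta+\delta\sum_{l\notin X}|Q_{jl}|\Big)\|F_X\|.
\end{equation}

\emph{Step 3: $(\mathrm H_X)$ allows one site to be integrated out.} If the negative log-density of a law has Hessian at least $c\,\Id$, then $\Var G\le c^{-1}E|\nabla_vG|^2$ under that law (Brascamp and Lieb, 1976). For $j\in X$, apply this to the real and imaginary parts of $F_X$, conditionally on $v_{X\setminus\{j\}}$. Under $(\mathrm H_X)$ we obtain
\begin{equation}\label{eq:drop}
\|F_X\|^2-\|F_{X\setminus\{j\}}\|^2=\|F_X-F_{X\setminus\{j\}}\|^2\le C_0\gamma_X^2\le\kappa\|F_X\|^2.
\end{equation}

\emph{Step 4: the induction.} If $X$ contains every site, $(\mathrm H_X)$ is trivial. Suppose that $(\mathrm H_{X'})$ holds for all $X'\supsetneq X$. Fix $k\notin X$, and let $Y$ be the union of $X$ with the ball of radius $R$ around $k$. Since $k\in Y$, $N_{X,k}=\Cov(v_k,F_Y\mid v_X)$. By \eqref{eq:cov}, and by \eqref{eq:grad} applied to $Y$,
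\[
\|N_{X,k}\|\le\sum_{j\in Y\setminus X}\Gamma_{kj}\|\partial_jF_Y\|
\le\Big(6C_0^2\eta+\delta\sum_j\sum_{l\notin Y}\Gamma_{kj}|Q_{jl}|\Big)\|F_Y\|.
\]
Every $l\notin Y$ has $d(k,l)>R$. The double sum is therefore at most $e^{-aR}\|\Gamma\|_a\|Q\|_a\le1/4$. Also $6C_0^2\eta=\delta/4$. Thus $\|N_{X,k}\|\le(\delta/2)\|F_Y\|$.

Now remove the sites of $Y\setminus X$ one at a time. There are at most $n_0$ of them, and each removal applies \eqref{eq:drop} to a strict superset of $X$. Hence $\|F_X\|^2\ge(1-\kappa)^{n_0}\|F_Y\|^2\ge\|F_Y\|^2/2$. This proves $(\mathrm H_X)$.

\emph{Step 5: conclusion.} We now have \eqref{eq:drop} for every $X$. Iterating it from the full set to the empty set gives
\[
|EF|^2\ge(1-\kappa)^TE|F|^2.
\]
Applied to $X=\{k\}$, it gives $\|F_{\{k\}}-EF\|^2\le\kappa(1-\kappa)^{-1}|EF|^2\le2\kappa|EF|^2$, and so
\[
\big|E[f(v_k)F]-Ef(v_k)\,EF\big|\le\sqrt{2\kappa}\,|EF|.
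\]
For fixed $T$, both displayed inequalities pass to $\pi$ by dominated convergence as $\sigma\to0$. Since $E_\pi|F|^2>0$, the lemma follows.\fin

\subsection{Proof of Proposition 5}

\emph{Step 1: analyticity.} Suppose that $\chi_k=1$, and let $\chi'$ be obtained by replacing $\chi_k$ with some $g_{\mathsf y}$. Under the law $\pi$ associated with $\chi$, the coordinate $v_k$ is conditionally normal given the others, with variance $1/Q_{kk}$. Its conditional mean is bounded in $L^1$, by Lemma 1. Markov's inequality and compactness give $E_\pi g_{\mathsf y}(v_k)\ge c_1>0$. Fix $\delta$ in Lemma 2 so that $C\delta\le c_1/2$.

Let $U$ be the set of points of $\mathbb C^p$ at distance less than a small $\rho$ from $\Theta$. For $z\in U$, take $\theta\in\Theta$ with $|z-\theta|<\rho$, and put
\[
B=Q(\theta)-Q(z),\qquad b=Q(z)\mu(z)-Q(\theta)\mu(\theta).
\]
By Assumption C2(a) and Cauchy's estimates, $\|B\|_0$ and $\max_i|b_i|$ are at most $C\rho$. Choose $\rho$ so that $C\rho\le\eta$. Then $\cZ_\chi$ is holomorphic on $U$, and $\cZ_\chi(z)$ equals $\cZ_\chi(\theta)E_\pi F$ times a nonzero factor that does not depend on $\chi$. By Lemma 2, $\cZ_\chi(z)\ne0$, and the ratio $\cZ_{\chi'}(z)/\cZ_\chi(z)=E_\pi[g_{\mathsf y}(v_k)F]/E_\pi F$ satisfies
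\begin{equation}\label{eq:ratio}
\operatorname{Re}\frac{\cZ_{\chi'}(z)}{\cZ_\chi(z)}\ge\frac{c_1}2,\qquad\Big|\frac{\cZ_{\chi'}(z)}{\cZ_\chi(z)}\Big|\le2.
\end{equation}
Its principal logarithm is thus holomorphic and uniformly bounded on $U$.

The likelihood is $\cZ_{(g_{y_1},\dots,g_{y_T})}/\cZ_{(1,\dots,1)}$. Revealing the outcomes one at a time writes it as a product of $T$ such ratios. Hence $L_T$ extends holomorphically to $U$, with $|L_T|\le C$. By the identity theorem, the extension does not depend on the order of the sites. If $y$ and $y'$ differ at a single site, revealing that site last gives
\begin{equation}\label{eq:bd}
|TL_T(z;y)-TL_T(z;y')|\le C\qquad(z\in U).
\end{equation}

\emph{Step 2: the variance bound.} The eigenvalues of $Q^{-1}$ are bounded above and away from zero. We may therefore write $v=\tilde v+\sigma_0\xi$ for a fixed $\sigma_0>0$, with $\tilde v$ Gaussian and $\xi$ an independent standard Gaussian vector. Given $\tilde v$, the outcomes are independent. Their probabilities $(g_{\mathsf y}*\varphi_{\sigma_0})(\tilde v_i)$ have bounded derivatives of every order.

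Let $f(y)$ be real, and suppose that it changes by at most one when a single outcome changes. Then the partial derivatives of $E[f\mid\tilde v]$ are bounded, so this function of $\tilde v$ is $C\sqrt T$-Lipschitz. The bounded differences inequality given $\tilde v$, followed by Gaussian concentration, yields
\begin{equation}\label{eq:conc}
E_\theta\exp\{s(f-E_\theta f)\}\le\exp(CTs^2)\qquad(s\in\mathbb R).
\end{equation}
In particular $\Var_\theta f\le CT$. By \eqref{eq:bd}, this applies to constant multiples of the real and imaginary parts of $TL_T(z)$. Assumption A2 follows.

\emph{Step 3: derivatives at the constraint.} Fix $\beta\in\Theta_0$ and $n\ge1$. By Assumption C2(b), the law $\pi$ at $\beta$ is a product law. We can write
\[
\cZ_\chi(\theta)/\cZ_\chi(\beta)=E_\pi\exp\sum_{i\le j}\omega_{ij},
\]
where $\omega_{ij}$ is the change, from $\beta$ to $\theta$, in the part of the exponent attached to the pair $(i,j)$. It is a polynomial of degree at most two in $(v_i,v_j)$. Call $\max\{1,d(i,j)\}$ the \emph{length} of the pair. As a power series in $\theta-\beta$, $\omega_{ij}$ has no term of degree below this length.

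For a set of sites $A$, define the formal power series
\[
z_A=E_\pi\exp\sum_{i\le j;\ i,j\in A}\omega_{ij},\qquad\Psi_A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\log z_{A'}.
\]
M\"obius inversion gives $\log\{\cZ_\chi(\theta)/\cZ_\chi(\beta)\}=\sum_A\Psi_A$. The cumulant expansion of $\log z_A$ is a sum over multigraphs, loops allowed, whose edges are pairs in $A$. The series $\Psi_A$ retains those whose set of endpoints is exactly $A$. By independence, the joint cumulant of a disconnected multigraph is zero. So, up to degree $n$, $\Psi_A$ vanishes unless $A$ is the vertex set of a connected multigraph of total length at most $n$.

Such a set has at most $n+1$ elements and diameter at most $n$. It lies in a connected subgraph with at most $n$ edges, and hence on a walk of at most $2n$ steps. Listing the subsets of size at most $n+1$ of all these walks gives $Te^{O(n)}$ candidates, with $e^{O(n)}$ through any one site.

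For a candidate $A$ and $s=1/(2\Delta)$, the number of multigraphs on $A$ of total length at most $n$ is at most
\[
s^{-n}\prod_{i\le j;\ i,j\in A}\big(1-s^{\max\{1,d(i,j)\}}\big)^{-1}\le(2\Delta)^ne^{3|A|}.
\]
Each contributes to $z_A$ a multiple of the expectation of a product of at most $n$ polynomials $\omega_{ij}$. The product expands into at most $6^n$ monomials in $v$, whose expectations are products of univariate moments of order at most $2n$. Arithmetic on series in $p$ variables truncated at degree $n$, including the logarithm, has a cost polynomial in $n$. So each $\Psi_A$ costs $e^{O(n)}$ operations. Applying this to the numerator and the denominator of the likelihood proves the operation count.

The moments and Taylor coefficients involved are bounded by constants that depend only on $n$ and on the model. Assign each set $A$ to one of its sites. Any $D_T$ as in Assumption B1, involving derivatives of order at most $n$, then takes the form
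\begin{equation}\label{eq:local}
D_T=\frac1T\sum_{i=1}^Tf_i(y),
\end{equation}
where the $f_i$ are uniformly bounded and $f_i$ depends only on the outcomes within distance $n$ of $i$.

\emph{Step 4: Assumption B1.} The probability of given outcomes on a set $A$ is a product of $|A|$ ratios as in \eqref{eq:ratio}. It is therefore holomorphic in $\theta$ and bounded by $2^{|A|}$ on $U$. By \eqref{eq:local}, $E_\theta D_T$ is holomorphic and uniformly bounded on $U$. Cauchy's estimates give B1(a).

For B1(b), write $\sqrt T(D_T-ED_T)=Y_1+Y_2$, where $Y_2$ is the conditional expectation of the left side given $\tilde v$. Given $\tilde v$, a joint cumulant of the $f_i$ vanishes unless their balls form a connected family. The $k$th conditional cumulant of $Y_1$ is thus $O(T^{1-k/2})$ for $k\ge2$, uniformly in $\tilde v$. With $\varsigma(\tilde v)=\Var(Y_1\mid\tilde v)$, the method of moments gives
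\[
\sup_{\tilde v}\big|E[e^{\mathrm isY_1}\mid\tilde v]-e^{-s^2\varsigma(\tilde v)/2}\big|\to0.
\]
The partial derivatives of $\varsigma$ are $O(1/T)$. By the Gaussian Poincar\'e inequality, $\varsigma-E\varsigma\to0$ in $L^2$.

As a function of $\tilde v$, $Y_2$ has a gradient of norm $O(1)$ and a Hessian of operator norm $O(T^{-1/2})$. We use Theorem 2.2 of Chatterjee (2009): if $Y$ is a $C^2$ function of a Gaussian vector with covariance $\Sigma$, and $EY^4<\infty$, then the total variation distance from $Y$ to the normal law with the same mean and variance is at most
\[
2\sqrt5\,\|\Sigma\|_{\mathrm{op}}^{3/2}\,(E|\nabla Y|^4)^{1/4}\,(E\|\nabla^2Y\|_{\mathrm{op}}^4)^{1/4}\big/\Var Y.
\]
So $Y_2$ is asymptotically $\cN(0,\Var Y_2)$ along subsequences on which its variance stays away from zero. The same is trivially true along subsequences on which the variance tends to zero. Combining the two parts, $Y_1+Y_2$ is asymptotically normal with variance $E\varsigma+\Var Y_2=T\Var D_T$.\fin

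\subsection{Proof of Result 2}

Indicators of half-lines are log-concave, so Assumption C1 holds. We check Assumption C2 in each example, and then Assumption A3 in Example 1.

\emph{Example 1.} Join two dates if they are at most $q$ apart. The balls then grow linearly. The entries of $\Sigma(\lambda)=\Var(v)$ are the Laurent coefficients of
\[
h_\lambda(s)=\frac{P_2(s)P_2(1/s)}{P_1(s)P_1(1/s)}.
\]
By compactness, this function is holomorphic and bounded for $s$ in a fixed annulus around the unit circle and $\lambda$ in a complex neighborhood of $\Theta^2$. Hence $\|\Sigma(\lambda)\|_{\alpha_1}\le C$ there, for some $\alpha_1>0$. For $\lambda\in\Theta^2$, $h_\lambda$ is bounded above and away from zero on the circle, so $c\,\Id\preceq\Sigma(\lambda)\preceq C\,\Id$.

The argument for \eqref{eq:CT}, applied to $e^{-t\Sigma}$, shows that $Q=\int_0^\infty e^{-t\Sigma}dt$ has $\|Q\|_\alpha\le C$ on $\Theta^2$, for some $\alpha\in(0,\alpha_1]$. Neumann series in this norm extend $Q$ holomorphically and boundedly to a fixed complex neighborhood. This gives C2(a). The terms of degree $n$ in $\lambda$ of $h_\lambda$ are Laurent polynomials of degree at most $nq$. Thus $\Sigma_{ij}(\lambda)=O(|\lambda|^{d(i,j)})$. By the triangle inequality this property is preserved under matrix products, and the Neumann series around $\Sigma(0)=\Id$ gives C2(b).

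\emph{Example 2.} Here $Q=\Id-\lambda(W+W')+\lambda^2W'W$. Condition C2(b) and the bound on $\|Q\|_\alpha$ are immediate. The absolute row sums of $W^n$ are at most one, and each of its columns has at most $Cn^C$ nonzero entries. Hence $\|W^n\|_{\mathrm{op}}^2\le Cn^C$ for $n\ge1$. For complex $|\lambda|\le(1+\bar\lambda)/2$, the series $\sum_n\lambda^nW^n$ is therefore bounded both in operator norm and in $\|\cdot\|_0$. The first bound gives $Q\succeq c\,\Id$, and the second bounds the mean in the spatial lag model.

\emph{Example 3.} The matrix $Q=\mathbf D-\lambda\mathbf A$ satisfies $Q_{ii}-\sum_{j\ne i}|Q_{ij}|\ge1-\bar\lambda$, and hence $Q\succeq(1-\bar\lambda)\Id$. The other conditions are immediate.

\emph{Identification in Example 1.} Let $f$ stack $T^{-1}\sum_tx_ty_t$ and the statistics $T^{-1}\sum_{t>k}y_ty_{t-k}$, $1\le k\le m$. Put $M(\theta)=E_\theta f$ and $\bar\zeta=\zeta/\sqrt{\Var u_t}$.

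The first block of $M$ is $T^{-1}\sum_tx_t\Phi(x_t'\bar\zeta)$, where $\Phi$ is the standard normal distribution function. Its Jacobian in $\bar\zeta$ is at least $c\,\Id$ on bounded sets. Hence $|\bar\zeta-\bar\zeta^0|\le C|M(\theta)-M(\theta^0)|$. The block of lag $k$ is an average of bivariate normal probabilities, and is Lipschitz in $\bar\zeta$. Its derivative in $\varrho_k$ is the corresponding average of bivariate normal densities, which is bounded below. The same bound therefore holds for $|\varrho_k(\lambda)-\varrho_k(\lambda^0)|$. By \eqref{eq:acf}, for large $T$,
\[
|M(\theta)-M(\theta^0)|\ge c\,|\theta-\theta^0|.
\]
By \eqref{eq:conc}, $T\Var_\theta f$ is bounded. For any unit vector $e$, \eqref{eq:diff} and the Cauchy--Schwarz inequality give $c\le|(\partial M(\theta^0)/\partial\theta')e|\le C(e'I_Te)^{1/2}$. This is the first part of Assumption A3.

For the second part, Jensen's inequality gives $TE_{\theta^0}[L_T(\theta^0)-L_T(\theta)]\ge E_{\theta^0}G-\log E_\theta e^G$ for every statistic $G$. Take $G=Ts'\{f-M(\theta)\}$, apply \eqref{eq:conc}, and optimize over $s$. The result is $E_{\theta^0}[L_T(\theta^0)-L_T(\theta)]\ge c\,|\theta-\theta^0|^2$.

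It remains to check \eqref{eq:acf} in the two stated cases. For AR($q$) errors, the partial autocorrelations are smooth functions of $\varrho_1,\dots,\varrho_q$. For $u_t=\lambda_1u_{t-1}+\xi_t-\lambda_2\xi_{t-1}$,
\[
\varrho_1=\lambda_1-\frac{\lambda_2(1-\lambda_1^2)}{1-2\lambda_1\lambda_2+\lambda_2^2},\qquad\varrho_2=\lambda_1\varrho_1.
\]
If $\lambda_1^0\ne\lambda_2^0$, then $\varrho_1(\lambda^0)\ne0$, and the second identity bounds $|\lambda_1-\lambda_1^0|$ by a multiple of the left side of \eqref{eq:acf} with $m=2$. The derivative
\[
\frac{\partial\varrho_1}{\partial\lambda_2}=-\frac{(1-\lambda_1^2)(1-\lambda_2^2)}{(1-2\lambda_1\lambda_2+\lambda_2^2)^2}
\]
is bounded away from zero on $\Theta^2$, which gives the same bound for $|\lambda_2-\lambda_2^0|$.\fin

\end{document}
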